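\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\reset}{\mathsf{reset}}

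\begin{document}

\title{Shannon Meets Baire: Which Functions Are\\ Capacities of Finite State Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a finite state channel (FSC) with known initial state and without feedback is a discontinuous function of the transition probabilities. This paper determines exactly which functions appear when the state transition law moves along a line segment or, more generally, over a simplex. A bounded non-negative function appears if and only if it is the limit superior of a sequence of continuous functions. It appears with rational end points if and only if the sequence can be chosen computable. Binary input and output alphabets suffice if the supremum of the function is below one bit. For example, there is a segment on which the capacity is $0$ at all rational points and $1/2$ at all irrational points. On another it is $1/2$ at all computable points and $0$ almost everywhere. Consequently, for sufficiently many states, no sequence of continuous expressions, computable or not, converges to the capacity. The capacity from the best initial state behaves differently. It is continuous among channels whose state transition laws have the same support, and it can be computed to any precision for every FSC with rational probabilities.
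\end{abstract}

\section{Introduction}
\label{sec:intro}

Finite state channels (FSCs) are the standard discrete model for communication with memory, including fading and intersymbol interference \cite{Gallager}. If the channel forgets its initial state, the capacity is a limit of normalized mutual informations and varies continuously with the transition probabilities. For all other FSCs one has the general formula of Verd\'u and Han \cite{VerduHan}, which says little about how the capacity depends on the channel.

Boche, Schaefer, and Poor \cite{BSP} studied this dependence from an algorithmic point of view. They fix the output law $p$ of a two-state channel, move its state transition law along a line segment $q_\lambda$, and find that the capacity jumps at an end point. From this one jump they conclude that the capacity is not Banach-Mazur computable, that it has no finite-letter formula, and that computable achievability and converse bounds cannot both be tight. They leave open which of the two bounds fails. The same approach applies to channels with feedback \cite{GBSP}.

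We ask what else can happen along such a segment: \emph{which functions of $\lambda$ are of the form $C(\{p,q_\lambda,s_0\})$?} We call them \emph{capacity profiles}. A segment is described by finitely many numbers, so one might expect its profile to be piecewise continuous. It turns out that the only restriction on a bounded non-negative function $f$ is that every set $\{f\geq r\}$ must be a countable intersection of open sets. Equivalently, $f$ must be a limit superior of continuous functions.

Section~\ref{sec:framework} introduces these functions and represents them by weighted automata. Section~\ref{sec:fsc} defines the channel model. Section~\ref{sec:profiles} proves the characterization, both for arbitrary and for rational end points (Theorem~\ref{the:main}). It also shows that binary channels with one fixed state set and real transition probabilities already produce every continuous function $[0,1]\to[0,\frac12]$ as a profile. For large state sets it follows that continuous achievability bounds and continuous converse bounds each fail to be tight. Moreover, the notions of computability that fail together in \cite{BSP} are separated by suitable segments. Section~\ref{sec:gallager} treats Gallager's lower and upper capacities. The strictly positive profiles of the lower capacity are exactly the bounded, strictly positive, lower semicontinuous functions. The upper capacity, in contrast, is continuous and computable once the support of $q$ is given (Theorem~\ref{the:upper}). This extends the result of \cite[Sec.~4.2]{BSP} that the capacity of a computable FSC is a computable number when its lower and upper capacities agree.

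The closest earlier constructions concern individual values of the capacity. Elkouss and P\'erez-Garc\'ia \cite{EPG} let a probabilistic automaton switch a noiseless channel on and off, and showed that the capacity of rational FSCs cannot be approximated. As reported in \cite{Wydaeghe}, Douglas and Mghirbi used this channel to realize every lower semicomputable number in $[0,1]$ as the capacity of a rational FSC. Wydaeghe \cite{Wydaeghe} characterizes the numbers that are capacities of Gaussian networks with rational gains. To our knowledge, the capacity of FSCs has not been characterized as a function of the channel. The question resembles the Bernoulli factory problem, where only continuous functions of a coin bias can be simulated \cite{KeaneOBrien}, and only rational ones by finite automata \cite{MosselPeres}.

We take the on/off channel with reset from \cite{EPG}, and the probabilistic checking of computations from Freivalds \cite{Freivalds} and Condon and Lipton \cite{CondonLipton}. The main new step is a test with three features: it measures the parameter of the channel, it switches the channel on with a probability computed from the measurement, and it charges any excess over this probability to a proportional risk of permanent failure.\footnote{\emph{Notation:} $\sP(\sX)$ is the set of probability distributions on $\sX$; $\R_c$ is the set of computable reals; $D(\cdot\|\cdot)$ is the relative entropy; logarithms are to base $2$; $[t]_0^1=\min\{1,\max\{0,t\}\}$; $0^0=1$; the norm of a matrix is the largest $\ell_1$-norm of a row.}

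\section{Computability Framework}
\label{sec:framework}

This section describes the class of functions in our characterization and then expresses these functions through finite automata.

\subsection{Limsup Functions}

The functions below are defined on a probability simplex or on a finite product of simplices. A sequence of continuous functions is \emph{computable} if their values at rational points and their moduli of uniform continuity can be computed uniformly in the index \cite{PourElRichards}. As in \cite{BSP}, a function on computable reals is \emph{Borel computable} if an algorithm turns every representation of an argument into a representation of the value. It is \emph{Banach-Mazur computable} if it maps computable sequences to computable sequences.

\begin{definition}
A bounded function $f\geq0$ is a \emph{limsup function} if $f=\limsup_n f_n$ pointwise for continuous functions $f_n$. It is a \emph{computable limsup function} if the sequence $\{f_n\}$ can be chosen computable. It is \emph{lower semicomputable} if $f=\sup_n f_n$ for a computable sequence of continuous functions.
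\end{definition}

\begin{lemma}
\label{lem:infsup}
Let $0\leq f\leq\bar f$ with $\bar f\in\N$. Then $f$ is a (computable) limsup function if and only if there is a (computable) double sequence of continuous functions $g_{k,j}$ with
\begin{equation}
\label{eq:infsup}
f=\inf_{k\geq1}F_k,\qquad F_k=\sup_{j\geq0}g_{k,j}.
\end{equation}
The double sequence can be taken \emph{normalized}, that is, with values in $[0,\bar f]$, non-increasing in $k$, and non-decreasing in $j$.
\end{lemma}

\begin{proof}
If $f=\limsup_nf_n$, take $g_{k,j}=f_{k+j}$. To normalize a double sequence, truncate it to $[0,\bar f]$ and pass to $\min_{k'\leq k}\max_{j'\leq j}g_{k',j'}$.

Conversely, let $g_{k,j}$ be normalized. For integers $0\leq i\leq k\bar f$ put $\psi_{k,i,-1}=0$ and
\[
\psi_{k,i,j}=\big[2^j(g_{k,j}-\tfrac ik)\big]_0^1,\qquad
h_{k,i,j}=\tfrac ik\big[4(\psi_{k,i,j}-\psi_{k,i,j-1})\big]_0^1 .
\]
Fix a point of the domain. If $F_k\leq i/k$, all $\psi_{k,i,j}$ vanish. Otherwise they equal $1$ for large $j$. In that case they increase by at least $\frac14$ at the first $j$ with $\psi_{k,i,j}\geq\frac12$, because $\psi_{k,i,j}\geq\min\{1,2\psi_{k,i,j-1}\}$. So for each $k$ only finitely many $h_{k,i,j}$ are non-zero, and their maximum lies in $[F_k-\frac1k,F_k]$. Their limit superior along a computable enumeration of the triples is therefore $\lim_kF_k=f$.
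\end{proof}

\begin{remark}
\label{rem:gdelta}
It is classical that a bounded $f\geq0$ is a limsup function if and only if every set $\{f\geq r\}$ is a $G_\delta$ set, i.e., a countable intersection of open sets. Indeed, \eqref{eq:infsup} gives $\{f\geq r\}=\bigcap_{k,l}\{F_k>r-\frac1l\}$. Conversely, if $\{f\geq r\}=\bigcap_k\mathcal O_{r,k}$ for rational $r\in[0,\bar f]$, then $f$ is the infimum of the lower semicontinuous functions $r+(\bar f-r)1_{\mathcal O_{r,k}}$.

A subset of $[0,1]$ is an \emph{effective} $G_\delta$ set if the open sets are uniformly recursively enumerable unions of rational intervals. By Lemma~\ref{lem:infsup}, its indicator is a computable limsup function.
\end{remark}

\subsection{Representation by Weighted Automata}

Fix a finite set $\sZ$ and let $\Theta=\sP(\sZ)$. A \emph{series} over a finite alphabet $\Sigma$ assigns to each word $w=\sigma_1\cdots\sigma_n$ and each $\theta\in\Theta$ the number
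\[
\alpha\,\mathbf M_{\sigma_1}(\theta)\cdots\mathbf M_{\sigma_n}(\theta)\,\beta,
\qquad \mathbf M_\sigma(\theta)=\sum_{z\in\sZ}\theta(z)\mathbf M_\sigma^z .
\]
Here the row vector $\alpha$, the column vector $\beta$, and the matrices $\mathbf M^z_\sigma$ have non-negative rational entries. This number is the total weight of the paths labeled $w$ in a finite automaton. We suppress the argument $\theta$.

A series is \emph{parameter-free} if $\mathbf M^z_\sigma$ does not depend on $z$. Examples are the indicator of a regular language and the number of occurrences of a letter. Direct sums show that a sum of series is a series. Kronecker products show the same for the product of a series and a parameter-free series.

The next lemma is the test of \cite{Freivalds,CondonLipton} in the form we need; see \cite[Sec.~4]{Rote} for an exposition.

\begin{lemma}
\label{lem:check}
Let $\sL\subset\N^t$ be recursively enumerable. There are an alphabet with $t$ distinguished letters and parameter-free series $G_0,G_1$ with the following properties, where $\nu(w)\in\N^t$ counts the distinguished letters in $w$.
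\begin{enumerate}
\item For all $w$ we have $G_1(w)\geq G_0(w)$. If $\nu(w)\notin\sL$, then $G_1(w)\geq2G_0(w)$.
\item For every $\nu\in\sL$ there is a $w$ with $\nu(w)=\nu$ and $G_1(w)=G_0(w)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a counter machine which, started with $\nu$ in its first $t$ counters and zero in the others, halts if and only if $\nu\in\sL$ \cite{Minsky}. Write a run as a list of configurations, each consisting of an instruction followed by the counter contents in unary. The distinguished letters are used for the first $t$ counters of the first configuration and nowhere else.

A finite automaton can check the format, the initial and the halting configuration, and that each instruction follows from the previous one and its zero test. Put $G_0=G_1=0$ on words that fail these checks. Any other word is a halting run if and only if it satisfies one equation $u=v$ for each counter and each step. Here $u$ is the old content, plus one if the counter is incremented, and $v$ is the new content, plus one if it is decremented. With products over all these equations, put
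\[
G_0(w)=\prod 2\cdot4^{u+v},\qquad G_1(w)=\prod\,(16^u+16^v).
\]
Both are series. For $G_1$, the automaton guesses one summand per equation, and it has to remember at most two guesses per counter at a time. The ratio of corresponding factors is $(4^{u-v}+4^{v-u})/2$. This equals $1$ if $u=v$ and exceeds $2$ otherwise.
\end{proof}

The three series in the following theorem will be the probabilities of switching a channel on, switching it off, and destroying it.

\begin{theorem}
\label{the:series}
Let $\varphi=\inf_kF_k:\Theta\to[0,1]$ be given as in \eqref{eq:infsup} by a computable normalized double sequence with values in $[0,1]$. There are series $A,B,E$ with the following properties for every $\theta\in\Theta$.
\begin{enumerate}
\item For all words $w$ and all $k\geq1$,
\begin{equation}
\label{eq:sound}
A(w)\leq F_k(\theta)\big(A(w)+B(w)\big)+(k+2)E(w).
\end{equation}
\item There is a sequence of words with $A+B>0$ along which
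\begin{equation}
\label{eq:complete}
\liminf\frac{A}{A+B}\geq\varphi(\theta),\qquad\lim\frac{E}{A+B}=0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Choose a recursive function $N(k,j)\geq1$ such that for all $\tau,\theta\in\Theta$
\begin{equation}
\label{eq:modulus}
\|\tau-\theta\|_1^2\leq\frac{2(k+1)}{N(k,j)}\quad\Longrightarrow\quad|g_{k,j}(\tau)-g_{k,j}(\theta)|\leq\frac1k .
\end{equation}
For a vector $(a,b,h,(N_z)_{z\in\sZ})$ of non-negative integers write $k=a+b$, $N=\sum_zN_z$, and $\tau(z)=N_z/N$. The type $\tau$ is a claimed value of the parameter, and $a/k$ is a claimed value of the function. Let $\sL$ be the set of vectors with $k\geq2$ and $N\geq1$ such that
\begin{itemize}
\item $2^k\leq2^h\prod_z\tau(z)^{N_z}<2^{k+1}$, and
\item either $a=0$, or there is a $j$ with $N\geq N(k,j)$ and $(a+1)/k<g_{k,j}(\tau)$.
\end{itemize}
This set is recursively enumerable. Take $G_0,G_1$ from Lemma~\ref{lem:check} and multiply both by the indicator of the regular condition $k\geq2$. The quantities $a,b,h,N_z$ are now letter counts of a word $w$.

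The function $\Lambda(w)=2^h\prod_z\theta(z)^{N_z}$ is a series with one state. If $\nu(w)\in\sL$, then
\begin{equation}
\label{eq:likelihood}
2^{k-ND(\tau\|\theta)}\leq\Lambda(w)\leq2^{k+1-ND(\tau\|\theta)}.
\end{equation}
Define the series
\[
A_0=a\Lambda G_0,\quad B_0=b\Lambda G_0,\quad U=A_0+B_0,\quad E_0=(k+\Lambda)G_0,\quad V=(k-1)\Lambda G_1 .
\]
The factor $k-1$ is obtained by counting the same letters as for $k$, except the first of them. Whenever $U(w)>0$,
\[
r:=\frac{A_0}{U}=\frac ak,\qquad e:=\frac{E_0}{U}=\frac1\Lambda+\frac1k,\qquad v:=\frac VU=\Big(1-\frac1k\Big)\frac{G_1}{G_0}.
\]
Add a letter $\#$ to the alphabet. For $w=w_1\#\cdots\#w_m$ put
\[
A(w)=\sum_{i=1}^mA_0(w_i)\prod_{l\neq i}U(w_l),\qquad
B(w)=\sum_{i=1}^mB_0(w_i)\prod_{l\neq i}U(w_l),
\]
\[
E(w)=\sum_{i=1}^mE_0(w_i)\prod_{l\neq i}U(w_l)+m\prod_{l=1}^mV(w_l).
\]
These are series, since an automaton can mark exactly one factor $w_i$ and run the appropriate automaton on each factor. We have $A+B=m\prod_lU(w_l)$. If this is positive, then
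\begin{equation}
\label{eq:ratios}
\frac{A}{A+B}=\frac1m\sum_ir_i,\qquad\rho:=\frac{E}{A+B}=\frac1m\sum_ie_i+\prod_iv_i ,
\end{equation}
where the index $i$ refers to the factor $w_i$.

\emph{First property.} We prove \eqref{eq:sound} with index $k_0$. It is trivial unless $A+B>0$ and $\rho<1$, so assume both. Let $m'$ be the number of factors with $\nu(w_i)\notin\sL$. Since $1-x\geq4^{-x}$ on $[0,\frac12]$ and $1/k_i\leq e_i$, Lemma~\ref{lem:check} gives
\[
1>\prod_iv_i\geq2^{m'}\prod_i\Big(1-\frac1{k_i}\Big)\geq2^{m'-2\sum_ie_i}.
\]
Hence $m'\leq2m\rho$. By Markov's inequality, at most $k_0m\rho$ factors have $e_i>1/k_0$.

Each remaining factor has $\nu(w_i)\in\sL$, $k\geq k_0$, and $\Lambda\geq1$. By \eqref{eq:likelihood} it satisfies $ND(\tau\|\theta)\leq k+1$, so Pinsker's inequality gives $\|\tau-\theta\|_1^2\leq2(k+1)/N$. By the definition of $\sL$ and \eqref{eq:modulus}, either $r_i=0$ or
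\[
r_i<g_{k,j}(\tau)-\tfrac1k\leq g_{k,j}(\theta)\leq F_{k_0}(\theta).
\]
All factors have $r_i\leq1$. Thus $\frac1m\sum_ir_i\leq F_{k_0}(\theta)+(k_0+2)\rho$, which is \eqref{eq:sound}.

\emph{Second property.} Given $k\geq2$, choose $j$ with $g_{k,j}(\theta)>\varphi(\theta)-\frac1k$. Rounding the numbers $N\theta(z)$ up or down gives a type $\tau$ supported in the support of $\theta$, with
\[
D(\tau\|\theta)\leq2\sum_{z:\theta(z)>0}\frac{(\tau(z)-\theta(z))^2}{\theta(z)}=O(N^{-2}).
\]
So we can choose $N\geq N(k,j)$ with $ND(\tau\|\theta)\leq1$. Then $g_{k,j}(\tau)>\varphi(\theta)-\frac2k$ by \eqref{eq:modulus}. Put $a=\max\{0,\lceil kg_{k,j}(\tau)\rceil-2\}$ and $b=k-a$, and choose $h$ so that the resulting vector is in $\sL$.

Lemma~\ref{lem:check} and \eqref{eq:likelihood} give a word with $U>0$, $r\geq\varphi(\theta)-\frac4k$, $e\leq2^{1-k}+\frac1k$, and $v=1-\frac1k$. Join $k^2$ copies of it by $\#$. By \eqref{eq:ratios}, these words satisfy \eqref{eq:complete} as $k\to\infty$.
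\end{proof}

\section{Finite State Channels}
\label{sec:fsc}

\subsection{Basic Definitions}

We use the model of \cite{BSP}. An FSC has finite input, output, and state sets $\sX,\sY,\sS$ and the transition law
\[
p(y_n|x_n,s_{n-1})\,q(s_n|x_n,s_{n-1}).
\]
The initial state $s_0$ is known to both terminals, and there is no feedback. For an input word $w$, let $Q_w$ be the stochastic matrix whose entry $(s,s')$ is the probability that $w$ takes the state from $s$ to $s'$. The \emph{support} of $q$ is the set of triples with $q(s'|x,s)>0$.

An $(n,M)$-code consists of $M$ codewords in $\sX^n$ and a decoder on $\sY^n$. Its error probability $\bar e$ is averaged over the messages.

\begin{definition}
A rate $R\geq0$ is \emph{achievable} if for all $\epsilon,\delta>0$ and all sufficiently large $n$ there is an $(n,M)$-code with $\log M\geq n(R-\delta)$ and $\bar e\leq\epsilon$. The \emph{capacity} $C(\{p,q,s_0\})$ is the supremum of the achievable rates.
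\end{definition}

\subsection{General Capacity Bounds}

Let $W$ be any channel with finite alphabets and let $\gamma>0$. For every input distribution and every $M$, there is a code with $M$ messages and
\begin{equation}
\label{eq:shannon}
\bar e\leq\Pr\big[i(X;Y)\leq\log M+\gamma\big]+2^{-\gamma},
\end{equation}
where $i(X;Y)$ is the information density \cite{Shannon}. Conversely, if $X$ is the codeword of a uniform message and $\Pi$ is any output distribution, then \cite{VerduHan,HayashiNagaoka}
\begin{equation}
\label{eq:vh}
\Pr\Big[\log\frac{W(Y|X)}{\Pi(Y)}\leq\log M-\gamma\Big]\leq\bar e+2^{-\gamma}.
\end{equation}

For an FSC, write $I_n(P,s)$ for $I(X^n;Y^n)$ with input distribution $P$ and initial state $s$. Put
\[
\Cl_n=\frac1n\max_P\min_sI_n(P,s),\qquad\Cu_n=\frac1n\max_P\max_sI_n(P,s).
\]
By \cite[Theorem~4.6.1]{Gallager}, these converge to the \emph{lower} and \emph{upper capacity}
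\begin{equation}
\label{eq:gallager}
\Cl=\sup_n\Big(\Cl_n-\frac{\log|\sS|}{n}\Big),\qquad\Cu=\inf_n\Big(\Cu_n+\frac{\log|\sS|}{n}\Big).
\end{equation}
Gallager's coding theorem \cite[Sec.~5.9]{Gallager} and Fano's inequality give $\Cl\leq C\leq\Cu$ for every initial state. These facts also hold when the transition law is not of product form.

\subsection{Main Problem Formulation}

\begin{definition}
An \emph{affine family} over $\Theta=\sP(\sZ)$ consists of an output law $p$, an initial state $s_0$, and state transition laws $q^z$, $z\in\sZ$. It is \emph{rational} if $p$ and all $q^z$ have rational entries. Its \emph{profile} is the function
\[
\theta\mapsto C(\{p,q_\theta,s_0\}),\qquad q_\theta=\sum_{z\in\sZ}\theta(z)q^z .
\]
For $\sZ=\{0,1\}$ we speak of a \emph{segment} and write $\lambda=\theta(1)\in[0,1]$.
\end{definition}

Every profile is bounded and non-negative. The example in \cite{BSP} is a rational segment whose profile jumps at $\lambda=0$.

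\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 1:} Which functions are profiles of affine families, and which are profiles of rational ones?
\end{tcolorbox}

A jump violates all the usual notions of computability at once. It therefore does not show whether these notions differ for capacities.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 2:} Can the profile of a rational segment be computable in one of the senses of \cite{BSP} and not in another?
\end{tcolorbox}

Finally, the answers may depend on how the initial state is chosen.

\begin{tcolorbox}[colback=white,boxrule=0.125ex]
{\bf Question 3:} Are the lower and upper capacities as irregular as the capacity from a fixed initial state?
\end{tcolorbox}

\section{Characterization of the Capacity Profiles}
\label{sec:profiles}

We first construct channels with a prescribed profile. We then show that no other profiles exist.

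\subsection{Every Limsup Function Is a Profile}

\begin{theorem}
\label{the:realize}
Let $|\sX|\geq2$ and $\sY=\sX$. Every computable limsup function $f$ on $\Theta$ with $\sup f<\log|\sX|$ is the profile of a rational affine family with these alphabets.
\end{theorem}

\begin{proof}
Let $\sX=\{0,1,\dots,|\sX|-1\}$. Choose an integer $d\geq1$ with $\kappa:=\frac{d}{d+1}\log|\sX|\geq\sup f$, and apply Theorem~\ref{the:series} to $\varphi=f/\kappa$.

By taking direct sums, we represent $A,B,E$ with common $\alpha$ and $\mathbf M_\sigma(\theta)$ and with final vectors $\beta_A,\beta_B,\beta_E$. We rescale by rational constants so that $\alpha$ is a probability vector, all $\mathbf M^z_\sigma$ are substochastic, and $\beta_A+\beta_B+\beta_E\leq1$ entrywise. This multiplies $A(w),B(w),E(w)$ by a common positive factor and preserves \eqref{eq:sound} and \eqref{eq:complete}.

\emph{The channel.} The state is a pair consisting of a \emph{mode} and the state of a parser. The modes are the indices of the matrices, called working modes, together with $\idle$, $\on$, $\off$, and $\dead$. The mode changes only through the following commands.
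\begin{itemize}
\item A letter $\sigma$ moves a working mode according to $\mathbf M_\sigma(\theta)$, and to $\idle$ with the missing probability. Other modes are unchanged.
\item The command $\test$ moves a working mode $i$ to $\on$, $\off$, $\dead$ with probabilities $\beta_A(i),\beta_B(i),\beta_E(i)$. With the remaining probability, and always from $\idle$, a new mode is drawn from $\alpha$. The modes $\on$, $\off$, $\dead$ are unchanged.
\item The command $\reset$ replaces every mode except $\dead$ by a draw from $\alpha$.
\end{itemize}
Number the commands $1,\dots,c$, with $\reset$ last. The parser is a deterministic finite automaton that cuts the input into frames. A frame that begins with $0$ is a \emph{data frame} and contains $d$ further symbols, the \emph{payload}. Any other frame consists of $i\geq1$ non-zero symbols and a closing $0$, at which command number $\min\{i,c\}$ is executed.

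The output equals the input if the input is a payload symbol and the mode is $\on$. Otherwise the output is uniform. The initial state is at a frame boundary in mode $\off$. This defines a rational affine family. We fix $\theta$ and show that the capacity is $\kappa\varphi$, where $\varphi=\varphi(\theta)$.

\emph{Achievability.} We may assume $\varphi>0$. Let $\epsilon>0$, $0<\delta<\varphi/3$, and let $K\geq1/(\epsilon\delta^2)$ be an integer. By \eqref{eq:complete} there is a word $w$ with
\[
\frac{A(w)}{A(w)+B(w)+E(w)}>\varphi-\delta,\qquad\frac{E(w)}{A(w)+B(w)+E(w)}<\frac\epsilon K.
\]
The \emph{preamble} is $\reset$ followed by many repetitions of the commands $w\,\test$. With enough repetitions, it takes every mode other than $\dead$ to $\on$ with probability at least $\varphi-\delta$, and to $\dead$ with probability at most $\epsilon/K$.

A codeword has $K$ rounds, each consisting of the preamble and $L$ data frames. Until $\dead$ is reached, the outcomes of the preambles agree with independent identically distributed trials. By the union bound and Chebyshev's inequality, with probability at least $1-2\epsilon$ the mode is $\on$ after the preamble in at least $K(\varphi-2\delta)$ rounds.

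Draw $\lfloor|\sX|^{dLK(\varphi-3\delta)}\rfloor$ codewords with independent uniform payloads. The decoder looks for a unique codeword whose payload agrees with the output throughout at least $K(\varphi-2\delta)$ rounds. A given wrong codeword does so with probability at most $2^K|\sX|^{-dLK(\varphi-2\delta)}$. For all large $L$ the expected error is therefore at most $3\epsilon$, and the rate tends to $\kappa(\varphi-3\delta)$. Padding covers the intermediate block lengths. Hence $C\geq\kappa\varphi$.

\emph{Converse.} Fix an input sequence. Let $\on_t$ and $\dead_t$ be the events that the mode after $t$ symbols is $\on$ and $\dead$, respectively. We claim that for all $t$ and $k$
\begin{equation}
\label{eq:risk}
\Pr[\on_t]\leq F_k(\theta)+(k+2)\Pr[\dead_t].
\end{equation}
Before the first $\reset$ the left side is zero. Otherwise, condition on the mode not being $\dead$ at the last $\reset$ up to time $t$. The commands since then have the form $w_1\test\cdots w_l\test\,w'$. Let $c_i$ be the conditional probability that none of $\on,\off,\dead$ was entered in the first $i-1$ tests. These three modes have conditional probabilities $\sum_ic_iA(w_i)$, $\sum_ic_iB(w_i)$, and $\sum_ic_iE(w_i)$ at time $t$. Summing \eqref{eq:sound} gives \eqref{eq:risk} for the conditional probabilities. Multiplying by the probability of the condition proves the claim.

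Now fix $k$ and $0<\eta<1$. We attach an event $\sE$ to each input $x^n$. If $\Pr[\dead_n]\leq\eta$, let $\sE$ be the sure event. Otherwise let $\sE=\dead_t$ for the first $t$ with $\Pr[\dead_t]>\eta$. In both cases $\Pr[\sE]\geq\eta$, and we show that
\begin{equation}
\label{eq:conditioned}
\Pr[\on_u\,|\,\sE]\leq F_k(\theta)+(k+2)\eta,\qquad0\leq u\leq n.
\end{equation}
In the first case this follows from \eqref{eq:risk}. In the second case the left side is zero for $u\geq t$, so let $u<t$. The mode $\on$ persists until the next $\reset$, and a $\reset$ treats all modes except $\dead$ alike. Among all modes at time $u$, the mode $\on$ thus gives the smallest probability of being $\dead$ at time $t$. Hence $\Pr[\on_u\cap\sE]\leq\Pr[\on_u]\Pr[\sE]$. Since $\Pr[\dead_u]\leq\eta$, \eqref{eq:conditioned} follows from \eqref{eq:risk}.

Let $\widetilde W(\cdot|x^n)$ be the distribution of the output conditioned on $\sE$. A code with error probability $\bar e$ on the FSC has error probability at most $\bar e/\eta$ on $\widetilde W$. Given the input and the state sequence, the outputs are independent. They are uniform except at payload symbols sent in mode $\on$, and there are at most $nd/(d+1)$ payload symbols. Convexity of the relative entropy and \eqref{eq:conditioned} give
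\[
D\big(\widetilde W(\cdot|x^n)\,\big\|\,\text{uniform}\big)\leq n\kappa\big(F_k(\theta)+(k+2)\eta\big)
\]
for every $x^n$. This bounds the mutual information across $\widetilde W$, so Fano's inequality yields
\[
(1-\bar e/\eta)\log M\leq1+n\kappa\big(F_k(\theta)+(k+2)\eta\big).
\]
Thus $C\leq\kappa(F_k(\theta)+(k+2)\eta)$. Letting $\eta\to0$ and then $k\to\infty$ gives $C\leq\kappa\varphi$.
\end{proof}

We next remove the assumption of computability by storing the function in the digits of one transition probability. Coin biases have been used as oracles in this way in automata theory, see e.g.\ \cite{SayYakaryilmaz}.

\begin{theorem}
\label{the:universal}
Let $|\sX|\geq2$, $\sY=\sX$, and $0<f_0<\log|\sX|$. There is a finite set $\sS$, depending only on $|\sZ|$, $|\sX|$, and $f_0$, such that every limsup function $f:\Theta\to[0,f_0]$ is the profile of an affine family with these alphabets and state set $\sS$.
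\end{theorem}

\begin{proof}
After increasing $f_0$ we may assume that it is rational. Let $P_0,P_1,\dots$ be a computable list of the functions $[P]_0^1$, where $P$ runs through the rational polynomials on $\R^\sZ$. Let $\chi$ be the continuous function of period $2$ that is $0$ on $[0,\frac13]$, is $1$ on $[\frac23,1]$, and is linear on $[\frac13,\frac23]$ and on $[1,2]$. Put $\chi_i(t)=\chi(3^{i-1}t)$. If $t=\sum_{i\geq1}2t_i3^{-i}$ with $t_i\in\{0,1\}$, then $\chi_i(t)=t_i$.

Let $\langle k,j\rangle\geq1$ be a computable numbering of pairs. On $\Theta'=\sP(\sZ\cup\{z',z''\})$ define the computable limsup function
\[
f^*(\theta')=f_0\inf_k\sup_j\;\chi_{\langle k,j\rangle}\big(2\theta'(z')\big)\,P_j\big(2\theta'|_\sZ\big).
\]
By Theorem~\ref{the:realize} it is the profile of a family over $\Theta'$. Let $\sS$ be the state set of this family.

Given $f$, write $f/f_0=\inf_kF_k$ with lower semicontinuous $F_k:\Theta\to[0,1]$. Set $t_{\langle k,j\rangle}=1$ if $P_j\leq F_k$ on $\Theta$, and $t_{\langle k,j\rangle}=0$ otherwise. By the Weierstrass theorem, $\sup_jt_{\langle k,j\rangle}P_j=F_k$. Hence $f(\theta)=f^*(\frac\theta2,\frac t2,\frac{1-t}2)$. The channels at these parameter values form an affine family over $\Theta$.
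\end{proof}

\subsection{Every Profile Is a Limsup Function}

The definition of achievability contains the requirement ``for all sufficiently large $n$''. It has one alternation of quantifiers more than \eqref{eq:infsup}. We remove this alternation by showing that good codes of arbitrarily large lengths yield good codes of all large lengths. In the terminology of \cite{VVS}, the optimistic capacity of an FSC equals its capacity. The proof samples a few blocks from a very long codeword and replaces the gaps between them by short words. It is in the spirit of the compactness arguments for controlled Markov chains with hidden state in \cite{RSV}.

Fix an FSC. For $x\in\sX^\ell$, let $W_s(\omega|x)$ be the probability, from initial state $s$, of the pair $\omega=(y^\ell,s_\ell)$ of output and final state. For $\sT\subset\sX^\ell$, let $\Pi^\sT_s$ and $J(\sT,s)$ be the output distribution and the mutual information of $W_s$ under the uniform distribution on $\sT$. The following lemma provides a substitute for type classes.

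\begin{lemma}
\label{lem:types}
Fix $\eta>0$. For every $\ell$ there are a partition of $\sX^\ell$ and a distribution $\Pi\geq1/(2|\sY|^\ell|\sS|)$ such that, for every cell $\sT$, all $x,x'\in\sT$, and all $s\in\sS$,
\[
\|Q_x-Q_{x'}\|\leq\eta,\qquad D\big(W_s(\cdot|x)\,\|\,\Pi\big)\leq J(\sT,s)+O(\log\ell).
\]
The implied constant depends only on $\eta$, $|\sX|$, and $|\sS|$.
\end{lemma}

\begin{proof}
Partition the stochastic matrices into finitely many pieces of diameter at most $\eta$. Let $\sA$ be the set of words not yet assigned to a cell, initially $\sX^\ell$. For $x\in\sA$ put $d_s(x)=D(W_s(\cdot|x)\|\Pi^\sA_s)\in[0,\ell\log|\sX|]$. Group the words of $\sA$ by the piece containing $Q_x$ and by the vector $(\lfloor d_s(x)\rfloor)_{s\in\sS}$. There are at most $N=O(\ell^{|\sS|})$ groups. The largest one becomes the next cell $\sT$.

Since $\Pi_s^\sT\leq N\Pi_s^\sA$, every $x\in\sT$ satisfies
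\[
J(\sT,s)=\frac1{|\sT|}\sum_{x'\in\sT}d_s(x')-D(\Pi^\sT_s\|\Pi^\sA_s)\geq d_s(x)-1-\log N .
\]
Each step removes at least a fraction $1/N$ of $\sA$, so there are $O(N\ell)$ steps. Let $\Pi$ give weight $\frac12$ to the uniform distribution and weight $\frac12$ to the mean of all the $\Pi^\sA_s$ that occur. Then $D(W_s(\cdot|x)\|\Pi)\leq d_s(x)+O(\log\ell)$.
\end{proof}

\begin{lemma}
\label{lem:lengths}
Let $R>0$. Suppose that for every $\epsilon>0$ there are $(n,M)$-codes with arbitrarily large $n$, $\log M\geq nR$, and $\bar e\leq\epsilon$. Then $R$ is achievable.
\end{lemma}

\begin{proof}
Every distribution $P$ on $\sY^\ell\times\sS$ satisfies $\sum_\omega P(\omega)\log^2P(\omega)=O(\ell^2)$. So there is a constant $c$, depending only on $\sX,\sY,\sS$, such that $c\ell^2$ bounds $J(\sT,s)^2$ and the conditional second moments of the log-likelihood ratios of single blocks below.

Fix $\epsilon>0$, $0<\delta<R/8$, an integer $K\geq c/(\epsilon\delta^2)$, and $\eta=\epsilon/K$. The set of all matrices $Q_w$ is totally bounded. Hence there is an $L$ such that every $Q_w$ is within $\eta$ of some $Q_u$ with $|u|\leq L$. Let $\ell$ be any sufficiently large integer. In particular, the term $O(\log\ell)$ in Lemma~\ref{lem:types} is at most $\delta\ell$.

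\emph{A good codeword.} By padding, there are codes of length $m\ell$, with $m$ arbitrarily large, such that $\log M\geq m\ell(R-\delta)$ and $\bar e\leq\epsilon$. Let $S_b$ be the state before the $b$th block of length $\ell$, and let $\Omega_b$ be the output and final state of this block. Give all $\Omega_b$ to the decoder, and apply \eqref{eq:vh} with $\Pi^{\otimes m}$ and $\gamma=m\ell\delta$. Some codeword $x_1\cdots x_m$, with $x_b\in\sX^\ell$, then satisfies
\[
\Pr\Big[\sum_{b=1}^m\log\frac{W_{S_b}(\Omega_b|x_b)}{\Pi(\Omega_b)}\leq m\ell(R-2\delta)\Big]\leq\epsilon+2^{-m\ell\delta}.
\]
Let $\sT_b$ be the cell of $x_b$. Given the past, the $b$th summand has mean at most $J(\sT_b,S_b)+\delta\ell$. For large $m$, Chebyshev's inequality for martingales gives
\[
\Pr\Big[\frac1m\sum_{b=1}^mJ(\sT_b,S_b)\leq\ell(R-4\delta)\Big]\leq2\epsilon .
\]

\emph{Sampling.} Choose a $K$-element subset of the blocks uniformly at random. For each state sequence, the mean of $J(\sT_b,S_b)$ over this subset has variance at most $c\ell^2/K$. So there are fixed indices $b_1<\dots<b_K$ with
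\begin{equation}
\label{eq:sample}
\Pr\Big[\sum_{i=1}^KJ(\sT_{b_i},S_{b_i})\leq K\ell(R-5\delta)\Big]\leq3\epsilon .
\end{equation}

\emph{A short input.} Put $b_0=0$. Replace the part of the codeword strictly between blocks $b_{i-1}$ and $b_i$ by a word $u_i$ of length at most $L$ whose matrix is within $\eta$ of the matrix of that part. Consider the random input $u_1X_1\cdots u_KX_K$, where the $X_i$ are independent and uniform on $\sT_{b_i}$. Let $S_i'$ be the state before $X_i$, and let $\Omega_i'$ be the output and final state of this block.

The sequences $(S_{b_i})_i$ and $(S'_i)_i$ are Markov chains started from $s_0$, and their transition matrices differ by at most $2\eta$ in norm at each step. Their laws therefore have total variation distance at most $K\eta=\epsilon$. Thus \eqref{eq:sample} holds with $S'_i$ in place of $S_{b_i}$ and with $4\epsilon$ on the right.

Let $X=(X_1,\dots,X_K)$. Let $Y$ be the outputs during these blocks, and let $\Gamma$ be the $2K$ states at their beginnings and ends. The factors that come from the words $u_i$ cancel in the information density, so
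\[
i(X;Y,\Gamma)=\sum_{i=1}^K\log\frac{W_{S'_i}(\Omega'_i|X_i)}{\Pi^{\sT_{b_i}}_{S'_i}(\Omega'_i)}.
\]
Given the past, the $i$th summand has mean $J(\sT_{b_i},S_i')$. By Chebyshev's inequality, $i(X;Y,\Gamma)\leq K\ell(R-6\delta)$ has probability at most $5\epsilon$. Moreover,
\[
i(X;Y)\geq i(X;Y,\Gamma)+\log P(\Gamma|Y),
\]
and $P(\Gamma|Y)<\epsilon|\sS|^{-2K}$ has probability at most $\epsilon$. For large $\ell$ we conclude that $\Pr[i(X;Y)\leq K\ell(R-7\delta)]\leq6\epsilon$.

By \eqref{eq:shannon} there is a code of length at most $K(\ell+L)$ with $\lfloor2^{K\ell(R-8\delta)}\rfloor$ messages and $\bar e\leq7\epsilon$. This holds for every large $\ell$, while $K$ and $L$ stay fixed. Padding gives codes of all large lengths with rates tending to $R-8\delta$.
\end{proof}

\begin{theorem}
\label{the:limsup}
For fixed $\sX,\sY,\sS$ and $s_0$, the capacity is a computable limsup function of $(p,q)$.
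\end{theorem}

\begin{proof}
The error probability $\bar e(p,q)$ of a fixed code is a rational polynomial that can be computed from the code. We claim that
\[
C(\{p,q,s_0\})=\inf_{k\geq1}\ \sup_{(n,M)\text{-codes},\ n\geq k}\ \frac{\log M}{n}\,\big[1-k\bar e(p,q)\big]_0^1 .
\]
The inequality ``$\leq$'' follows from the definition of capacity. If the right side exceeds some $R>0$, then for every $k$ there is a code with $n\geq k$, rate above $R$, and $\bar e<1/k$. So $R$ is achievable by Lemma~\ref{lem:lengths}. This proves the claim, and Lemma~\ref{lem:infsup} completes the proof.
\end{proof}

Composing with the map $\theta\mapsto(p,q_\theta)$ and using Theorems~\ref{the:realize} and~\ref{the:universal}, we obtain the answer to Question~1.

\begin{theorem}
\label{the:main}
Let $f:\Theta\to[0,\infty)$ be bounded.
\begin{enumerate}
\item $f$ is the profile of an affine family if and only if it is a limsup function, that is, if and only if all sets $\{f\geq r\}$ are $G_\delta$ sets.
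\item $f$ is the profile of a rational affine family if and only if it is a computable limsup function.
\end{enumerate}
In both cases one can use any alphabets $\sX=\sY$ with $\log|\sX|>\sup f$.
\end{theorem}

\subsection{Consequences for Capacity Formulas and Computability}

In the next two corollaries, a channel is called \emph{binary} if $|\sX|=|\sY|=2$.

\begin{corollary}
\label{cor:dirichlet}
There is a rational segment of binary FSCs whose capacity is $0$ for rational $\lambda$ and $\frac12$ for irrational $\lambda$. Consequently, for all $|\sX|,|\sY|\geq2$ and all sufficiently large $|\sS|$, the capacity is neither the pointwise limit nor the pointwise limit inferior of a sequence of continuous functions of $(p,q)$.
\end{corollary}

\begin{proof}
The irrational numbers form an effective $G_\delta$ set, so Theorem~\ref{the:main} provides the segment. It embeds into larger alphabets by duplicating an input symbol and adding unused outputs and states. If $C=\liminf_nf_n$ with continuous $f_n$, then
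\[
\{C=0\}=\bigcap_{k}\bigcup_{n\geq k}\{f_n<1/k\}
\]
is a $G_\delta$ set. On the segment this set consists of the rational points, which contradicts the Baire category theorem.
\end{proof}

\begin{remark}
For large state sets, this settles the question in \cite[Sec.~6]{BSP} of whether the achievability or the converse is responsible. Neither continuous lower bounds nor continuous upper bounds can converge to the capacity, whether or not they are computable. The limit superior in Theorem~\ref{the:limsup} cannot be replaced by a limit or a limit inferior. Note also that the two values in Corollary~\ref{cor:dirichlet} cannot be exchanged: by Theorem~\ref{the:main}, no segment has capacity $\frac12$ at the rational points and $0$ elsewhere.
\end{remark}

The following corollary answers Question~2.

\begin{corollary}
\label{cor:separate}
For each of the following properties there is a rational segment of binary FSCs whose profile has that property.
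\begin{enumerate}
\item It equals $\frac12$ at every computable $\lambda$, and so is Borel computable, but it equals $0$ at Lebesgue-almost every $\lambda$.
\item It is Banach-Mazur computable but not Borel computable.
\item It is Lipschitz continuous and maps computable numbers to computable numbers, but it is not Banach-Mazur computable.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{the:main} it suffices to find computable limsup functions with these properties and with values in $[0,\frac12]$.

1) A universal Martin-L\"of test \cite{MartinLof} defines an effective $G_\delta$ set of measure zero that contains all computable numbers. Take half its indicator.

2) Hertling \cite{Hertling} constructed a Banach-Mazur computable $h:\R_c\to\R_c$ whose values cannot be computed from programs for the arguments. Thus $h$ is not Borel computable. For computable $\lambda\in(0,1)$ put
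\[
g(\lambda)=\lambda(1-\lambda)\Big(\frac12+\frac1\pi\arctan h\big(\tan\pi(\lambda-\tfrac12)\big)\Big),
\]
and let $g(0)=g(1)=0$. Truncating the argument to $[2^{-k},1-2^{-k}]$ changes $g$ by at most $2^{-k}$, so $g$ is Banach-Mazur computable. It is not Borel computable, since $h$ can be recovered from it.

The piecewise linear interpolants of $g$ at the points $i2^{-n}$ form a computable sequence. By Mazur's theorem \cite{Mazur}, Banach-Mazur computable functions are continuous on the computable numbers. So the interpolants converge to $g$ at every computable $\lambda$. Take their limit superior.

3) Let $\sA\subset\N$ be recursively enumerable but not recursive. Let $f(\lambda)$ be the distance from $\lambda$ to the complement of $\bigcup_{n\in\sA}(2^{-n-1},2^{-n})$. This function is lower semicomputable and Lipschitz continuous, and $f(0)=0$. On each interval $[2^{-n-1},2^{-n}]$ it is piecewise linear with rational coefficients, so it preserves computability of numbers. Its values at the midpoints of these intervals are $2^{-n-2}1_\sA(n)$, and they do not form a computable sequence.
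\end{proof}

\section{Profiles of the Lower and Upper Capacity}
\label{sec:gallager}

We turn to Question~3. The lower capacity is semicontinuous, but for strictly positive profiles this is the only restriction.

\begin{theorem}
\label{the:lower}
Let $f:\Theta\to(0,\infty)$ satisfy $\sup f<\log|\sX|$. There is an affine family with $\sY=\sX$ and $\Cl(\{p,q_\theta\})=f(\theta)$ for all $\theta$ if and only if $f$ is lower semicontinuous. There is a rational such family if and only if $f$ is lower semicomputable.
\end{theorem}

\begin{proof}
The conditions are necessary by \eqref{eq:gallager}. Let $f$ be lower semicomputable, and use the notation from the proof of Theorem~\ref{the:realize}. We can take $F_k=\varphi$ for all $k$. By compactness, $\varphi\geq\varphi_0$ for a rational $\varphi_0>0$. With $B'=B+3E/\varphi_0$, inequality \eqref{eq:sound} for $k=1$ gives $A\leq\varphi\cdot(A+B')$. Property \eqref{eq:complete} also holds for the triple $(A,B',0)$. Build the channel from this triple and omit the mode $\dead$.

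From $s_0$ we now have $\Pr[\on_t]\leq\varphi(\theta)$ for every input. Comparison with the uniform output distribution gives $I_n(P,s_0)\leq nf(\theta)$ for all $P$.

From any state, $d+c$ ones followed by a zero execute a $\reset$ and end at a frame boundary. Follow them by a preamble that reaches $\on$ with probability at least $\varphi(\theta)-\delta$, and then by data frames with uniform payload. Telling the receiver whether the mode is $\on$ adds at most one bit of information. So $I_n(P,s)\geq n\kappa(\varphi(\theta)-\delta)-O(1)$ for all $s$, and $\Cl=f$.

For lower semicontinuous $f$, argue as in the proof of Theorem~\ref{the:universal}. Omit the infimum over $k$, and replace $f^*$ by its maximum with a positive rational lower bound on $f$.
\end{proof}

No such theorem holds for the upper capacity, because it has a second formula that approaches it from below. For a non-empty $\sB\subset\sS$, call a word $w$ \emph{$\sB$-stable} if $\sum_{s'\in\sB}Q_w(s,s')=1$ for all $s\in\sB$. This property depends only on the support of $q$. Supports are used in a related way in \cite{CSZ} to approximate values of partially observable Markov decision processes from below.

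\begin{theorem}
\label{the:upper}
For every FSC,
\begin{equation}
\label{eq:upper}
\Cu(\{p,q\})=\max_{s\in\sS}C(\{p,q,s\})=\sup_{\ell,\sB,P}\ \frac1\ell\Big(\min_{s\in\sB}I_\ell(P,s)-\log|\sS|\Big),
\end{equation}
where $P$ ranges over the distributions on $\sB$-stable words of length $\ell$. Hence $\Cu$ is continuous on each set of channels with a fixed support of $q$. There is an algorithm that computes $\Cu$ to any precision from representations of computable $p,q$ and from the support of $q$.
\end{theorem}

\begin{proof}
Blocks of length $\ell$ with $\sB$-stable inputs form an FSC with state set $\sB$. By \eqref{eq:gallager} with $n=1$, its lower capacity is at least $\min_{s\in\sB}I_\ell(P,s)-\log|\sS|$. Thus the supremum in \eqref{eq:upper} is at most $\max_sC(\{p,q,s\})\leq\Cu$. We prove that it is at least $\Cu$.

For a joint distribution $\pi$ of $(S_0,X^\ell)$, put $J_\ell(\pi)=I(X^\ell;Y^\ell,S_\ell|S_0)$ and $a_\ell=\max_\pi J_\ell(\pi)$. Then $|a_\ell-\ell\Cu_\ell|\leq\log|\sS|$, so $a_\ell=\ell\Cu+o(\ell)$. The function $J_\ell$ is a conditional entropy minus a linear function. It is therefore continuous and concave, and for $0\leq\beta\leq1$
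\begin{equation}
\label{eq:mix}
J_\ell\big(\beta\pi+(1-\beta)\pi'\big)\leq\beta J_\ell(\pi)+(1-\beta)a_\ell+1 .
\end{equation}

\emph{A stationary input.} For each $n$, take an initial state and an input distribution that attain $\Cu_n$, and continue the input forever by a fixed symbol. Let $\mu_t\in\sP(\sS)$ be the conditional distribution of $S_t$ given the input, so that
\begin{equation}
\label{eq:mu}
\mu_{t+1}=\mu_tQ_{X_{t+1}}.
\end{equation}
Let $\pi_{n,t}$ be the distribution of $(S_t,X_{t+1},\dots,X_{t+\ell})$. For an offset $0\leq o<\ell$, reveal the states at all times $t\equiv o\pmod\ell$. The chain rule gives
\[
n\Cu_n\leq O(\ell)+\sum_{0\leq t<n,\ t\equiv o}J_\ell(\pi_{n,t}).
\]
Summing over the offsets and using concavity, we obtain
\[
\ell\Cu_n\leq O(\ell^2/n)+J_\ell\Big(\frac1n\sum_{t=0}^{n-1}\pi_{n,t}\Big).
\]
Now shift the process $(\mu_t,X_{t+1})_{t\geq0}$ by an independent uniform time in $\{0,\dots,n-1\}$. The space $(\sP(\sS)\times\sX)^\N$ is compact, so the laws of the shifted processes converge weakly along a subsequence. The limit is stationary and satisfies \eqref{eq:mu} almost surely. For the limit process put $\pi_\ell(s,x)=\mathbb E[\mu_0(s)1\{X^\ell=x\}]$. By continuity,
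\begin{equation}
\label{eq:stationary}
J_\ell(\pi_\ell)\geq\ell\Cu\qquad\text{for all }\ell .
\end{equation}

\emph{A recurring support.} There are $\sB\subset\sS$ and $c>0$ such that the event
\[
\sE_t=\{\mu_t(s)\geq c\text{ for all }s\in\sB,\ \ \mu_t(s)=0\text{ for all }s\notin\sB\}
\]
has probability $\gamma>0$. By Khintchine's recurrence theorem, $\Pr[\sE_0\cap\sE_\ell]\geq\gamma^2/2$ for infinitely many $\ell$. For such $\ell$, let $P_\ell$ be the distribution of $X^\ell$ given $\sE_0\cap\sE_\ell$. By \eqref{eq:mu} it is supported on $\sB$-stable words.

Let $\delta_s$ be the point mass at $s$, and put $\beta=c\gamma^2/2$, which does not depend on $\ell$. For every $s\in\sB$ we have $\pi_\ell\geq\beta\,\delta_s\otimes P_\ell$. So \eqref{eq:mix} and \eqref{eq:stationary} give
\[
I_\ell(P_\ell,s)+\log|\sS|\geq J_\ell(\delta_s\otimes P_\ell)\geq a_\ell-\frac{a_\ell-\ell\Cu+1}{\beta}=\ell\Cu-o(\ell).
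\]
This proves \eqref{eq:upper}.

If the support of $q$ is fixed, \eqref{eq:upper} is a supremum over a fixed family of continuous functions, while \eqref{eq:gallager} is an infimum of continuous functions. So $\Cu$ is continuous. The supremum may be restricted to rational $P$. The algorithm lists these lower bounds and the upper bounds from \eqref{eq:gallager}, with increasing accuracy, until two of them are within the required precision.
\end{proof}

\begin{corollary}
One algorithm computes the upper capacity of every FSC with rational probabilities. Every computable FSC has an initial state from which its capacity is a computable real number. Along every segment, the upper capacity is continuous for $0<\lambda<1$.
\end{corollary}

\begin{proof}
The support can be read off from rational data. For a single computable channel it is finite information that can be built into the program. On the interior of a segment it is constant.
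\end{proof}

\begin{remark}
The support cannot be omitted from Theorem~\ref{the:upper}. The two states of the example in \cite{BSP} are a noiseless channel and a binary symmetric channel with crossover probability $\epsilon\in(0,\frac12)$, and they alternate with probability $\lambda$. There $\Cu=1$ at $\lambda=0$, while $\Cu\leq1-H_2(\epsilon)/2$ for $\lambda>0$, where $H_2$ is the binary entropy. For the upper capacity, the end points are thus the only places on a segment where a discontinuity can occur, and it does occur there.
\end{remark}

\section{Discussion and Open Problems}
\label{sec:discussion}

We have determined the capacity profiles of FSCs with a known initial state. They are the limsup functions, and for rational families the computable ones. In particular, no general theorem can provide a single point of continuity along a segment, and the capacity of the computable channels on a rational segment can differ from that of almost all others. This irregularity disappears in the interior of a segment when the best initial state may be chosen.

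Our channels contain a checker for a counter machine, and we have not estimated their number of states. It is open how many states are needed for a nowhere continuous profile or for Theorem~\ref{the:universal}. The construction also needs the input to act on the state, so it says nothing about the finite fading channels of \cite{BSP}.

Three further problems remain. Theorem~\ref{the:lower} assumes that $f$ is strictly positive, and we have not characterized the lower capacity profiles that have zeros. The proof of Theorem~\ref{the:upper} uses compactness and gives no explicit bound on the running time of the algorithm. Finally, our converse in Theorem~\ref{the:realize} assumes that the input is fixed in advance, so the profiles of the feedback capacity require a separate argument.

\begin{thebibliography}{99}

\bibitem{BSP} H.~Boche, R.~F.~Schaefer, and H.~V.~Poor, ``Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity,'' arXiv:2008.13270, 2020.

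\bibitem{CSZ} K.~Chatterjee, R.~Saona, and B.~Ziliotto, ``The complexity of POMDPs with long-run average objectives,'' arXiv:1904.13360, 2019.

\bibitem{CondonLipton} A.~Condon and R.~J.~Lipton, ``On the complexity of space bounded interactive proofs,'' in \emph{Proc. 30th FOCS}, 1989, pp.~462--467.

\bibitem{EPG} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018; arXiv:1601.06101.

\bibitem{Freivalds} R.~Freivalds, ``Probabilistic two-way machines,'' in \emph{Proc. MFCS}, 1981.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{GBSP} A.~Grigorescu, H.~Boche, R.~F.~Schaefer, and H.~V.~Poor, ``Capacity of finite state channels with feedback: Algorithmic and optimization theoretic properties,'' arXiv:2201.11639, 2022.

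\bibitem{HayashiNagaoka} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.

\bibitem{Hertling} P.~Hertling, ``A Banach-Mazur computable but not Markov computable function on the computable real numbers,'' \emph{Ann. Pure Appl. Logic}, vol.~132, 2005.

\bibitem{KeaneOBrien} M.~S.~Keane and G.~L.~O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol.~4, 1994.

\bibitem{MartinLof} P.~Martin-L\"of, ``The definition of random sequences,'' \emph{Inform. Control}, vol.~9, 1966.

\bibitem{Mazur} S.~Mazur, \emph{Computable Analysis}. Rozprawy Matematyczne, vol.~33, 1963.

\bibitem{Minsky} M.~L.~Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MosselPeres} E.~Mossel and Y.~Peres, ``New coins from old: Computing with unknown bias,'' \emph{Combinatorica}, vol.~25, 2005.

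\bibitem{PourElRichards} M.~B.~Pour-El and J.~I.~Richards, \emph{Computability in Analysis and Physics}. Springer, 1989.

\bibitem{RSV} D.~Rosenberg, E.~Solan, and N.~Vieille, ``Blackwell optimality in Markov decision processes with partial observation,'' \emph{Ann. Statist.}, vol.~30, 2002.

\bibitem{Rote} G.~Rote, ``Probabilistic finite automaton emptiness is undecidable,'' arXiv:2405.03035, 2024.

\bibitem{SayYakaryilmaz} A.~C.~C.~Say and A.~Yakary{\i}lmaz, ``Magic coins are useful for small-space quantum machines,'' \emph{Quantum Inf. Comput.}, vol.~17, 2017.

\bibitem{Shannon} C.~E.~Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inform. Control}, vol.~1, 1957.

\bibitem{VVS} S.~Vembu, S.~Verd\'u, and Y.~Steinberg, ``The source-channel separation theorem revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{VerduHan} S.~Verd\'u and T.~S.~Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

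\bibitem{Wydaeghe} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\end{thebibliography}

\end{document}
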